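# The size of k-gonal relaxations of max-cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-gonal relaxation of max-cut on $n$ vertices is a linear program with $\Theta(n^k)$ inequalities. We ask whether extra variables or semidefinite constraints can make it smaller. For fixed odd $k\ge3$, we show that every linear relaxation that is as strong has $\Omega(n^k)$ inequalities. The smallest semidefinite relaxation that is as strong uses a matrix of order $n^{(k+1)/2}$, up to a polylogarithmic factor. However, a semidefinite program that describes the k-gonal polytope itself needs order $\Omega((n/\log n)^k)$. The last bound is obtained from deep holes in lattices of high dimension.

## 1. Introduction

A cut of the vertex set $\{1,\dots,n\}$ is given by a vector $\sigma\in\{\pm1\}^n$, and its *cut vector* $x\in\mathbb R^{\binom n2}$ has entries $x_{ij}=(1-\sigma_i\sigma_j)/2$. For a graph $G$ with edge incidence vector $c$, *max-cut* asks for the maximum of $c^Tx$ over all cut vectors. A *relaxation* is a convex set containing the cut vectors. This paper concerns the number of constraints needed by the following well known relaxations. Background may be found in Deza and Laurent [5].

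**Definition 1.1.** *A vector $b\in\mathbb Z^n$ with $\sum_i|b_i|=t$ gives the $t$-gonal inequality*
$$\sum_{i<j}b_ib_jx_{ij}\le\Big\lfloor\big(\textstyle\sum_ib_i\big)^2/4\Big\rfloor. \tag{1}$$
*The relaxation $LP_k$ is the polytope defined by these inequalities for $3\le t\le k$, and $lp_k(G)$ is the maximum of $c^Tx$ over $LP_k$.*

Unless stated otherwise, $k\ge3$ is a fixed odd integer, $n\to\infty$, and implied constants may depend on $k$.

Avis and Umemoto [1] proved that the integrality ratio of $LP_k$ on dense random graphs tends to $1+1/k$. The price is a list of $\Theta(n^k)$ inequalities, and they remark that they know no way to search it for a violated one in less than order $n^k$ time. Long lists of inequalities can often be replaced by short ones in more variables. We ask whether this is possible for $LP_k$, or at least for some relaxation that is equally good.

**Definition 1.2.** *A semidefinite formulation of size $r$ of a set $K$ is a description*
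$$K=\{x:\ W(x,y)\succeq0\ \text{ and }\ Z(x,y)=0\ \text{ for some } y\},$$
*where $W$ and $Z$ are affine maps and $W(x,y)$ is a symmetric $r$ by $r$ matrix. If $W$ is diagonal, so that there are $r$ linear inequalities, the formulation is linear.*

**Definition 1.3.** *A relaxation $K$ is as strong as $LP_k$ if $c^Tx\le lp_k(G)$ for every $x\in K$ and every graph $G$ on $n$ vertices.*

One such relaxation is the Lasserre relaxation whose moment matrix is indexed by sets of at most $(k+1)/2$ vertices. This follows from part (a) of the next result, due to Fawzi, Saunderson and Parrilo [6]. Part (b) is due to Grigoriev [9] and Laurent [11].

**Theorem 1.1.** *Let $k$ be odd, and consider functions on $\{\pm1\}^k$.*

*(a) Every nonnegative function $a_0+\sum_{i<j}a_{ij}\sigma_i\sigma_j$ is a sum of squares of polynomials of degree at most $(k+1)/2$.*

*(b) The function $(\sum_i\sigma_i)^2-1$ is not a sum of squares of polynomials of degree at most $(k-1)/2$.* □

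Lower bounds for arbitrary formulations go back to Yannakakis [16]. Fiorini et al. [7] proved an exponential bound for linear formulations of the cut polytope. Recent work includes exponential semidefinite bounds [17] and a nearly cubic linear bound for the spanning tree polytope [18].

The results closest to ours are those of Chan, Lee, Raghavendra and Steurer [3] and Lee, Raghavendra and Steurer [12], which convert degree bounds such as (b) into size bounds. For a relaxation as strong as $LP_k$, the theorems of [12] give linear size $\Omega((n/\log n)^{k-1})$ and semidefinite size $\Omega((n/\log n)^{(k-1)/4})$. We determine the correct exponents.

**Theorem 1.2.** *(Linear Programs) Every linear formulation of a relaxation as strong as $LP_k$ has size $\Omega(n^k)$. In particular, the smallest linear formulation of $LP_k$ has size $\Theta(n^k)$.*

For relaxations contained in $LP_3$ we also find the leading constant: the minimum size is $(\frac85+o(1))\binom n3$.

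**Theorem 1.3.** *(Semidefinite Relaxations) Every semidefinite formulation of a relaxation as strong as $LP_k$ has size*
$$\Omega\big((n/\log n)^{(k+1)/2}\big).$$

The Lasserre relaxation above has size $O(n^{(k+1)/2})$, so it is optimal up to the logarithmic factor. It lies inside $LP_k$, and one might expect the weaker relaxation $LP_k$ to have a semidefinite formulation of similar size. Our main result is that it does not. Let $x_0=(\frac12,\dots,\frac12)$.

**Theorem 1.4.** *(Semidefinite Formulations of $LP_k$) There is an $\epsilon=\epsilon(k)>0$ such that, if*
$$LP_k\subseteq K\subseteq x_0+(1+\epsilon)(LP_k-x_0),$$
*then every semidefinite formulation of $K$ has size $\Omega((n/\log n)^k)$.*

Thus listing the inequalities (1) is an optimal semidefinite description of $LP_k$, up to a factor $O((\log n)^k)$. In particular, the metric polytope $LP_3$ needs size $n^{3-o(1)}$. We do not know whether the logarithms in Theorems 1.3 and 1.4 can be removed. Our bounds concern formulations, and say nothing about the running time of other separation algorithms.

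Sections 3 and 4 sharpen the methods of [3, 12]. Theorem 1.4 needs a further idea, since by Theorem 1.1(a) no argument that uses only cut vectors can prove it. We use instead points near the fractional optimum that Avis and Umemoto found for the complete graph. These points are built from a lattice in Section 5.

## 2. Preliminary results

The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{uv}=\operatorname{tr}(P_uQ_v)$ for some positive semidefinite $r$ by $r$ matrices $P_u,Q_v$. The *nonnegative rank* is defined in the same way with diagonal matrices. We need the easy half of the factorization theorem [16, 7, 8].

**Lemma 2.1.** *Suppose that $K$ has a semidefinite (respectively, linear) formulation of size $r$. If the affine functions $\ell_u$ are nonnegative on $K$ and $x_v\in K$, then the matrix $(\ell_u(x_v))$ has psd rank (respectively, nonnegative rank) at most $r+1$. If every row contains a zero, this rank is at most $r$.*

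*Proof.* Restrict $(x,y)$ to the affine hull of the feasible set, and factor out the common kernel of the feasible matrices $W(x,y)$. The formulation becomes strictly feasible. By strong duality there are $\mu_u\ge0$ and $P_u\succeq0$ with
$$\ell_u(x)=\mu_u+\operatorname{tr}(P_uW(x,y))$$
for all feasible $(x,y)$. If $W$ is diagonal, only the diagonal of $P_u$ matters. A zero in row $u$ forces $\mu_u=0$. □

Let $\Gamma$ be a finite set. A function on a power of $\Gamma$ is *$d$-local* if it is a sum of functions that each depend on at most $d$ coordinates. All expectations are taken with respect to uniform distributions.

**Definition 2.1.** *Let $f:\Gamma^k\to\mathbb R_+$. Then $\deg_+f$ is the least $d$ such that $f$ is a sum of nonnegative functions that each depend on at most $d$ coordinates, and $\deg_{sq}f$ is the least $d$ such that $f$ is a sum of squares of $d$-local functions.*

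Taking square roots shows that $\deg_{sq}f\le\deg_+f\le k$. For a given $d$, both cones in this definition are closed. The first is finitely generated. For the second, a sum of squares has the form $v^TGv$, where $v$ lists an orthonormal basis of the $d$-local functions and $G\succeq0$. Its mean is $\operatorname{tr}G$, so the matrices $G$ of a convergent sequence are bounded.

**Definition 2.2 (Pattern Matrix).** *Let $V_1,\dots,V_k$ be disjoint sets of size $N$ with union $V$. A transversal is a set $S=\{v_1,\dots,v_k\}$ with $v_i\in V_i$. For $a\in\Gamma^V$ put $a_S=(a_{v_1},\dots,a_{v_k})$. The matrix $M^f_N$ has rows $S$, columns $a$, and entries $f(a_S)$.*

This is a $k$-partite version of the matrix studied in [12]. For $T\subseteq V$ and a random transversal $S$,
$$\Pr[\,|S\cap T|\ge d\,]\le\binom kd\Big(\frac{|T|}N\Big)^d. \tag{2}$$

In our applications $N=\lfloor n/k\rfloor$ and $V\subseteq\{1,\dots,n\}$. For a set $S$ of $k$ vertices, the slack of the inequality (1) given by the incidence vector of $S$ is
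$$\ell_S(x)=\frac{k^2-1}4-\sum_{\{i,j\}\subseteq S}x_{ij}.$$
We first evaluate these slacks at cut vectors.

**Lemma 2.2.** *Let $f_0(\sigma)=((\sum_{i=1}^k\sigma_i)^2-1)/4$ on $\{\pm1\}^k$. Then $\deg_+f_0=k$ and $\deg_{sq}f_0=(k+1)/2$. If $K$ is as strong as $LP_k$, then each $\ell_S$ is nonnegative on $K$, and for transversals $S$ the values of $\ell_S$ at cut vectors form the matrix $M^{f_0}_N$.*

*Proof.* The value of $\deg_{sq}f_0$ is given by Theorem 1.1.

For $j\le k-1$, let $m_j$ be the mean of $\sigma_1\cdots\sigma_j$ over the vectors in $\{\pm1\}^{k-1}$ with sum zero, and put $m_k=0$. Consider the linear functional that sends each multilinear monomial of degree $j$ to $m_j$. On functions of any given $k-1$ coordinates it is a true expectation. Since $m_2=-1/(k-2)$, its value on $4f_0$ is $k-k(k-1)/(k-2)-1<0$. Hence $\deg_+f_0=k$.

Finally, apply Definition 1.3 to the graph consisting of a clique on $S$ and isolated vertices. This gives $\ell_S\ge0$ on $K$. The cut $\sigma$ contains $(k^2-(\sum_{i\in S}\sigma_i)^2)/4$ edges of the clique, so its slack is $f_0(\sigma_S)$. □

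The fractional points of $LP_k$ give many more pattern matrices. Let $x^*$ be the vector with all entries $(k+1)/(2k)$, which appears in [1, Proposition 2.1].

**Lemma 2.3.** *Let $f:\Gamma^k\to\mathbb R_+$ be 2-local. There are a constant $\eta>0$, independent of $n$, and points $x(a)\in LP_k$ for $a\in\Gamma^V$, such that $\ell_S(x(a))=\eta f(a_S)$ for every transversal $S$.*

*Proof.* Write $f=\sum_{i<j}f_{ij}$, where $f_{ij}$ depends on coordinates $i$ and $j$, and choose $\beta>0$ with all $|f_{ij}|\le\beta$. Define
$$z_{uv}(a)=\begin{cases}f_{ij}(a_u,a_v)&u\in V_i,\ v\in V_j,\ i<j,\\ k^2\beta&\text{for all other pairs.}\end{cases}\tag{3}$$
The sum of $z(a)$ over the pairs in a $k$-set $S$ is $f(a_S)$ if $S$ is a transversal. Any other $k$-set contains a pair of the second kind, so its sum is positive.

Put $x(a)=x^*-\eta z(a)$ with $\eta=1/(2k^5\beta)$. Since $\ell_S(x^*)=0$, all the slacks $\ell_S(x(a))$ are nonnegative, and they have the required values on transversals.

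Now consider any $t$-gonal inequality with $3\le t\le k$. Its slack at $x^*$, multiplied by $4k$, is the integer
$$(k+1)\sum_ib_i^2-\Big(\sum_ib_i\Big)^2-k\,(t\bmod2)\ \ge\ (k+1)t-t^2-k=(t-1)(k-t).$$
This integer is zero only if $b$ or $-b$ is the incidence vector of a $k$-set. Every other inequality therefore has slack at least $1/(4k)$ at $x^*$. Moving to $x(a)$ changes the slack by at most $\eta\cdot k^2\beta\cdot k^2/2=1/(4k)$. □

## 3. Linear programs

In this section we prove Theorem 1.2. A *density* is a function $h:\Gamma^V\to\mathbb R_+$ with mean one. We write $h_J$ for its conditional expectation given the coordinates in $J$. The following is a form of the junta lemma of [3].

**Lemma 3.1.** *Let $h$ be a density with $h\le e^t$, and let $\delta>0$. There is a set $J\subseteq V$ with $|J|\le2kt/\delta^2$ such that $\mathbb E|h_S-h_{S\cap J}|\le\delta$ whenever $|S|\le k$.*

*Proof.* Let $H(J)=\mathbb E[h_J\log h_J]$, so that $0\le H(J)\le t$. Start with $J=\emptyset$. As long as some $S$ with $|S|\le k$ has $H(J\cup S)>H(J)+\delta^2/2$, add $S$ to $J$. There are at most $2t/\delta^2$ steps.

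The difference $H(J\cup S)-H(J)$ is the relative entropy of $h_{J\cup S}$ with respect to $h_J$. So for the final $J$, Pinsker's inequality gives $\mathbb E|h_{J\cup S}-h_J|\le\delta$. Now take conditional expectations given the coordinates in $S$. □

Using a single value of $t$ for all terms of a factorization would lose a power of $\log N$. We avoid this by observing that a term with large $t$ has an exponentially small coefficient.

**Proposition 3.1.** *For fixed $f$ with $d=\deg_+f\ge1$, the nonnegative rank of $M^f_N$ is $\Theta(N^d)$.*

*Proof.* Each row is a nonnegative combination of indicators of assignments to $d$ coordinates. There are $O(N^d)$ of these, which gives the upper bound.

By separation from a closed cone, there is a function $D:\Gamma^k\to\mathbb R$ with $\mathbb E[Df]=-1$, and with $\mathbb E[Dg]\ge0$ for every nonnegative $g$ depending on at most $d-1$ coordinates. Let $B=\max|D|$, $F=\max f$ and $\delta=1/(2BF)$. A nonnegative factorization of size $r$ can be written
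$$f(a_S)=\sum_{j=1}^r\lambda_j(S)\,h^j(a),$$
where $\lambda_j(S)\ge0$ and each $h^j$ is a density. Put $e^{t_j}=\max h^j$. Taking the mean over $a$, and evaluating at a maximum of $h^j$, we get
$$\sum_j\lambda_j(S)\le F,\qquad\lambda_j(S)\le Fe^{-t_j}. \tag{4}$$

Let $J_j$ be the set given by Lemma 3.1 for $h^j$. We always have $\mathbb E[D(a_S)h^j(a)]\ge-B$. If $|S\cap J_j|<d$, this improves to $-B\delta$. Hence
$$-1=\sum_j\lambda_j(S)\,\mathbb E[D(a_S)h^j(a)]\ \ge\ -\frac12-B\sum_{j:\,|S\cap J_j|\ge d}\lambda_j(S).$$
Averaging over $S$ and using (2) and (4),
$$\frac1{2B}\le F\binom kd\Big(\frac{2k}{\delta^2N}\Big)^d\sum_{j=1}^rt_j^de^{-t_j}.$$
The function $t^de^{-t}$ is bounded for $t\ge0$, so $r=\Omega(N^d)$. □

*Proof of Theorem 1.2.* Combine Lemmas 2.1 and 2.2 with Proposition 3.1. The inequalities (1) give a formulation of $LP_k$ of size $O(n^k)$. □

A constant factor can be saved. There are $4\binom n3$ triangle inequalities, and the next result shows that asymptotically two fifths of this number is necessary and sufficient.

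**Proposition 3.2.** *A linear formulation of a relaxation contained in $LP_3$ has size at least $\frac85\binom n3$. Size $(\frac85+o(1))\binom n3$ is attainable.*

*Proof.* The triangle inequality with support $S$ and signs $b$ has positive slack at the cut $\sigma$ exactly when $\sigma_S=\pm b$. Give each cut weight $2^{-n}$. The positive entries of the slack matrix then have total weight $\binom n3$. By Lemma 2.1, a formulation of size $r$ covers them with $r$ submatrices having only positive entries.

The rows of such a submatrix have distinct supports. Suppose these triples form $j$ connected components, with $v_1,\dots,v_j\ge3$ vertices. On each component $\sigma$ is determined up to sign. So the weight of the submatrix is at most
$$\sum_{i=1}^j\binom{v_i}3\cdot\prod_{l=1}^j2^{1-v_l}\le j\,4^{1-j}\max_v\binom v32^{1-v}\le\frac58.$$
This proves the lower bound.

By Rödl's theorem [13], all triples can be covered by $(1+o(1))\binom n3/10$ sets of five vertices. For each of these sets, require the restriction of $x$ to be a convex combination of the 16 cut vectors of $K_5$. This takes 16 inequalities per set and implies every 3-gonal inequality. □

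## 4. Semidefinite relaxations

Here we prove Theorem 1.3. For $\Gamma=\{\pm1\}$, Lee, Raghavendra and Steurer [12] obtained the lower bound of the next proposition with exponent $(d-1)/2$ in place of $d$. We follow their plan, which is to replace one factor by the square of a matrix of low degree and then restrict to a random $S$. The better exponent comes from discarding the rows of large trace instead of rescaling them. We also use a matrix power in place of their matrix exponential.

**Proposition 4.1.** *For fixed $f$ with $d=\deg_{sq}f\ge1$, the psd rank of $M^f_N$ is $\Omega((N/\log N)^d)$ and $O(N^d)$.*

*Proof.* Let $v(a)$ list a basis of the $d$-local functions on $\Gamma^V$. It has length $O(N^d)$, and each row has the form $v(a)^TP_Sv(a)$ with $P_S\succeq0$. This gives the upper bound.

For the lower bound, choose $D:\Gamma^k\to\mathbb R$ with $\mathbb E[Df]=-1$ and $\mathbb E[Dg^2]\ge0$ for all $(d-1)$-local $g$. Let $B=\max|D|$, $F=\max f$ and $\delta=1/(2F)$. Suppose that $f(a_S)=\operatorname{tr}(P_SQ(a))$ is a factorization of minimum size $r$. Then $\mathbb E_SP_S$ is nonsingular, and after a change of basis we may assume $\mathbb E_SP_S=I$. In particular
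$$\operatorname{tr}Q(a)=\mathbb E_Sf(a_S)\le F.$$

Call $S$ *good* if $\operatorname{tr}P_S\le2r$. By Markov's inequality at least half of the transversals are good. Define
$$A(a)=\mathbb E_S\big[\mathbf 1_{S\text{ good}}\,D(a_S)P_S\big].$$
The entries of $A$ are $k$-local, and $-BI\preceq A(a)\preceq BI$. Moreover
$$\mathbb E\operatorname{tr}(AQ)=-\Pr[S\text{ good}]\le-\tfrac12.$$
Thus $\max(0,-\lambda_{\min}(A))$ has mean at least $\delta$. It follows that $\lambda_{\min}(A)\le-\delta/2$ with probability at least $\delta/(2B)$.

Let $\mu_j=\mathbb E\operatorname{tr}(BI-A)^j$. These are the moments of a measure of total mass $r$ on $[0,2B]$, so the ratios $\mu_{j+1}/\mu_j$ are nondecreasing. Therefore
$$\frac{\mu_{2p+1}}{\mu_{2p}}\ge\Big(\frac{\mu_{2p}}{r}\Big)^{1/(2p)}\ge\Big(B+\frac\delta2\Big)\Big(\frac\delta{2Br}\Big)^{1/(2p)}\ge B+\frac\delta4$$
for some positive integer $p=O(\log 2r)$. The matrix $R=(BI-A)^p/\sqrt{\mu_{2p}}$ has $kp$-local entries and satisfies
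$$\mathbb E\operatorname{tr}R^2=1,\qquad\mathbb E\operatorname{tr}(AR^2)=B-\frac{\mu_{2p+1}}{\mu_{2p}}\le-\frac\delta4. \tag{5}$$

For a matrix valued function $X$ of $a$, write $|X|$ for the Frobenius norm and $\|X\|^2=\mathbb E|X|^2$. Take the orthogonal (Efron–Stein) decomposition $R=\sum_{|T|\le kp}R_T$, in which $R_T$ depends only on the coordinates in $T$. For a transversal $S$ let
$$X_S=P_S^{1/2}R,\qquad Y_S=P_S^{1/2}\sum_{T:\,|T\cap S|\ge d}R_T.$$
When the coordinates outside $S$ are fixed, the entries of $X_S-Y_S$ are $(d-1)$-local functions of $a_S$. Hence $\mathbb E[D(a_S)|X_S-Y_S|^2]\ge0$. By orthogonality $\|X_S-Y_S\|\le\|X_S\|$, and so
$$\mathbb E[D(a_S)|X_S|^2]\ge-B\,\mathbb E\Big||X_S|^2-|X_S-Y_S|^2\Big|\ge-2B\,\|X_S\|\,\|Y_S\|. \tag{6}$$

We have $\mathbb E_S\|X_S\|^2=1$. Since $P_S\preceq2rI$ for good $S$, and $\sum_T\|R_T\|^2=1$, inequality (2) gives
$$\mathbb E_S\big[\mathbf 1_{S\text{ good}}\|Y_S\|^2\big]\le2r\binom kd\Big(\frac{kp}N\Big)^d.$$
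Multiply (6) by $\mathbf 1_{S\text{ good}}$ and average over $S$. The left side becomes $\mathbb E\operatorname{tr}(AR^2)$. By (5) and the Cauchy–Schwarz inequality,
$$\frac\delta4\le2B\left(2r\binom kd\Big(\frac{kp}N\Big)^d\right)^{1/2}.$$
Thus $r(\log2r)^d=\Omega(N^d)$, which gives $r=\Omega((N/\log N)^d)$. □

*Proof of Theorem 1.3.* Combine Lemmas 2.1 and 2.2 with Proposition 4.1, taking $d=(k+1)/2$. □

## 5. Semidefinite formulations of $LP_k$

In view of Lemma 2.3 and Proposition 4.1, we want a nonnegative 2-local function with $\deg_{sq}f=k$. We will take
$$f(\alpha_1,\dots,\alpha_k)=q(\alpha_1+\dots+\alpha_k),\qquad q(s)=|s-u|^2-\rho^2, \tag{7}$$
where the $\alpha_i$ range over a finite part of a lattice $\Lambda\subset\mathbb R^m$, and the open ball with centre $u$ and radius $\rho$ contains no lattice point. Such empty spheres are familiar from the theory of hypermetrics [5].

Write $e(t)=e^{2\pi it}$. An *$l$-term trigonometric polynomial* is a function $\sum_{j=1}^l\gamma_je(\theta_j\cdot s)$ with $\gamma_j\in\mathbb C$ and $\theta_j\in\mathbb R^m$.

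**Definition 5.1.** *A function $w:\Lambda\to\mathbb R$ with $\sum_s|w(s)|(1+|s|^2)<\infty$ is $l$-positive if $\sum_sw(s)|g(s)|^2\ge0$ for every $l$-term trigonometric polynomial $g$.*

The first lemma uses the symmetry of (7) to pass from local functions to trigonometric polynomials with few terms.

**Lemma 5.1.** *Let $q:\Lambda\to\mathbb R_+$ satisfy $q(s)=O(1+|s|^2)$. Suppose that, for every finite $\Gamma\subset\Lambda$, the function $q(\alpha_1+\dots+\alpha_k)$ on $\Gamma^k$ is a sum of squares of $(k-1)$-local functions. Then $\sum_sw(s)q(s)\ge0$ for every $3k$-positive $w$.*

*Proof.* There are four steps.

*Step 1. An invariant kernel.* For $h\in\Lambda^k$ and $I\subseteq\{1,\dots,k\}$, let $h_I$ agree with $h$ on $I$ and be zero elsewhere. A representation $\sum_jg_j^2$ on $\Gamma^k$ gives a positive semidefinite kernel $C(\alpha,\alpha')=\sum_jg_j(\alpha)g_j(\alpha')$. It satisfies
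$$C(\alpha,\alpha)=q\big(\textstyle\sum_i\alpha_i\big),\qquad\displaystyle\sum_I(-1)^{|I|}C(\alpha+h_I,\alpha')=0 \tag{8}$$
whenever all arguments lie in $\Gamma^k$. Indeed, the alternating sum annihilates any function that omits a coordinate.

The diagonal values bound all entries of $C$. Letting $\Gamma$ increase to $\Lambda$ and passing to a subsequence, we obtain a positive semidefinite kernel on $\Lambda^k$ that satisfies (8). The set of all such kernels is convex, and compact under pointwise convergence. It is preserved when both arguments are translated by a vector of $\Lambda^k$ whose $k$ components sum to zero. By the Markov–Kakutani theorem, we may choose $C$ invariant under all these translations.

*Step 2. Spectral decomposition.* Use the coordinates $s=\sum_i\alpha_i$ and $t=(\alpha_2,\dots,\alpha_k)$ on $\Lambda^k$. Write $C$ as the Gram kernel of vectors $v(s,t)$ spanning a complex Hilbert space. Translation of $t$ is a unitary representation of $\Lambda^{k-1}$ on this space. Let $E$ be its spectral measure on the characters $\chi=(\chi_2,\dots,\chi_k)$ of $\Lambda^{k-1}$.

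The countably many measures $\langle E(\cdot)v(s,0),v(s',0)\rangle$ have densities $C_\chi(s,s')$ with respect to a single finite positive measure $\nu$. For almost every $\chi$ the kernel $C_\chi$ is positive semidefinite. We have
$$C((s,t),(s',0))=\int\chi(t)\,C_\chi(s,s')\,d\nu,\qquad q(s)=\int C_\chi(s,s)\,d\nu. \tag{9}$$
Put $\chi_1=1$. By (8) and the uniqueness of Fourier coefficients, for almost every $\chi$,
$$\sum_I(-1)^{|I|}\prod_{i\in I}\chi_i(h_i)\ C_\chi\Big(s+\sum_{i\in I}h_i,\ s'\Big)=0\qquad\text{for all }s,s',h.$$

Fix such a $\chi$, and write $C_\chi$ as the Gram kernel of a family of vectors indexed by $s$. These vectors satisfy the same linear relations. Taking their coordinates in an orthonormal basis gives $C_\chi(s,s)=\sum_j|g_j(s)|^2$, where each $g=g_j$ satisfies
$$\prod_{i=1}^k\big(\chi_i(h_i)\tau_{h_i}-1\big)\,g=0\qquad\text{for all }h_1,\dots,h_k\in\Lambda. \tag{10}$$
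Here $\tau_h$ denotes translation by $h$.

*Step 3. Solving (10).* In the commutative algebra spanned by the translations, the operators $\chi_i(h)\tau_h-1$ for $h\in\Lambda$ span a maximal ideal. Equation (10) says that the product of these $k$ ideals annihilates $g$. Powers of distinct maximal ideals are comaximal. So $g$ is a sum of at most $k$ functions, each annihilated by a power of one of the ideals.

If $g'$ is annihilated by a power of the $i$th ideal, then all differences of $\chi_ig'$ of some order vanish, and $\chi_ig'$ is a polynomial. Therefore
$$g(s)=\sum_{j=1}^{k'}\pi_j(s)\,e(\theta_j\cdot s),\qquad k'\le k, \tag{11}$$
where the $\pi_j$ are polynomials and the characters $e(\theta_j\cdot s)$ of $\Lambda$ are distinct.

Suppose $g\ne0$, and let $\gamma$ be the largest degree in (11). Average $|g|^2$ over the lattice points whose coordinates in a fixed basis are at most $T$ in absolute value. The cross terms are $O(T^{2\gamma-1})$ by partial summation, so the average is asymptotic to a positive multiple of $T^{2\gamma}$.

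The corresponding average of $q$ is $O(T^2)$. By (9) and Fatou's lemma, for almost every $\chi$ the average of $C_\chi(s,s)$ is $O(T^2)$ along a subsequence. Since $|g(s)|^2\le C_\chi(s,s)$, for these $\chi$ we must have $\gamma\le1$.

*Step 4. Positivity.* For a real vector $\xi$, the function $\xi\cdot s$ is the limit of $(e(\varepsilon\xi\cdot s)-1)/(2\pi i\varepsilon)$ as $\varepsilon\to0$, and these functions are bounded by $|\xi\cdot s|$. Apply this to the real and imaginary parts of the linear term of each $\pi_j$. It shows that $g$ is a pointwise limit of $3k$-term trigonometric polynomials that are uniformly $O(1+|s|)$. By dominated convergence, $\sum_sw(s)|g(s)|^2\ge0$.

Sum this over the functions $g_j$ and integrate over $\chi$. Since $\sum_s|w(s)|q(s)<\infty$, Fubini's theorem and (9) give $\sum_sw(s)q(s)\ge0$. □

We now construct an empty sphere for which this conclusion fails. The use of Poisson summation is in the spirit of Banaszczyk [2] and Cohn and Elkies [4]. We also use a phenomenon studied by Schoenberg [14]: a radial function can be positive definite in one dimension without being so in all.

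**Lemma 5.2.** *For every integer $l\ge1$ there are a lattice $\Lambda\subset\mathbb R^m$, a function $q(s)=|s-u|^2-\rho^2$ that is nonnegative on $\Lambda$, and an $l$-positive $w$ with $\sum_sw(s)q(s)<0$.*

*Proof.* Take a nonzero, real, smooth, radial function on $\mathbb R^l$ supported in the ball of radius $1/2$, and convolve it with itself. The result is positive definite on $\mathbb R^l$. It has the form $\psi(|\theta|^2)$, and $\psi$ is smooth because a smooth even function is a smooth function of the square of its argument [15]. We scale so that $\psi(0)=1$. The number $\kappa=-\psi'(0)/(2\pi^2)$ depends only on $l$.

For any $m$, define $\phi(\theta)=\psi(|\theta|^2)$ on $\mathbb R^m$. This function is smooth and vanishes for $|\theta|\ge1$. Any $l$ points of $\mathbb R^m$ are congruent to $l$ points of $\mathbb R^l$. Hence
$$\big(\phi(\theta_i-\theta_j)\big)_{i,j=1}^l\succeq0\qquad\text{for all }\theta_1,\dots,\theta_l\in\mathbb R^m. \tag{12}$$
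The Fourier transform $\hat\phi$ is a real Schwartz function, and
$$\int\hat\phi(y)\,dy=1,\qquad\int|y|^2\hat\phi(y)\,dy=-\frac{\Delta\phi(0)}{4\pi^2}=\kappa m. \tag{13}$$

Let $\omega_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball in $\mathbb R^m$. The Minkowski–Hlawka theorem [10] says that, for $m\ge2$, a centred ball of volume less than $v$ contains no nonzero point of some lattice of determinant $v$. So there is a lattice $\Lambda^*$ of determinant $2\omega_ml^m$ whose nonzero vectors all have length greater than $l$.

Let $\Lambda$ be its dual, let $\rho$ be the covering radius of $\Lambda$, and let $u$ be a point at distance $\rho$ from $\Lambda$. Then $q\ge0$ on $\Lambda$. Comparing volumes gives $\omega_m\rho^m\ge\det\Lambda=1/(2\omega_ml^m)$, and therefore
$$\rho\ge\frac m{4\pi el}.$$
Fix $m$ large enough that $\rho^2>\kappa m$, and put $w(s)=\det\Lambda\cdot\hat\phi(s-u)$.

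The Fourier transform of $\hat\phi(y-u)q(y)$ is supported in the unit ball, which meets $\Lambda^*$ only at the origin. By Poisson summation and (13),
$$\sum_sw(s)q(s)=\kappa m-\rho^2<0.$$

It remains to show that $w$ is $l$-positive. For $g(s)=\sum_{j=1}^l\gamma_je(\theta_j\cdot s)$, Poisson summation gives
$$\sum_sw(s)|g(s)|^2=\sum_{i,j}\gamma_i\bar\gamma_j\sum_{y\in\Lambda^*}\phi(\theta_i-\theta_j+y)\,e\big((\theta_i-\theta_j+y)\cdot u\big). \tag{14}$$
Form a graph on $\{1,\dots,l\}$ by joining $i$ and $j$ when $\theta_i-\theta_j$ is within distance one of $\Lambda^*$. Pairs in different components contribute nothing to (14).

Adding vectors of $\Lambda^*$ to the $\theta_j$ does not change $g$ on $\Lambda$. We may therefore assume that $|\theta_i-\theta_j|\le1$ along the edges of a spanning forest. Then $|\theta_i-\theta_j|\le l-1$ within each component, so only $y=0$ contributes. The contribution of a component is
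$$\sum_{i,j}\gamma_ie(\theta_i\cdot u)\ \overline{\gamma_je(\theta_j\cdot u)}\ \phi(\theta_i-\theta_j),$$
which is nonnegative by (12). □

The following consequence may be compared with Theorem 1.1(a). Here $k$ need not be odd.

**Proposition 5.1.** *For every integer $k\ge3$ there are a finite set $\Gamma$ and a 2-local function $f:\Gamma^k\to\mathbb R_+$ with $\deg_{sq}f=k$.*

*Proof.* Take $\Lambda$ and $q$ from Lemma 5.2 with $l=3k$. The function (7) is nonnegative, and it is 2-local because $q$ is quadratic. By Lemma 5.1, on some finite $\Gamma^k$ it is not a sum of squares of $(k-1)$-local functions. □

*Proof of Theorem 1.4.* Let $f$ be given by Proposition 5.1, and let $\eta$ and $x(a)\in LP_k\subseteq K$ be given by Lemma 2.3. The sums of squares of $(k-1)$-local functions form a closed cone. So we can choose $\epsilon>0$, depending only on $k$, such that
$$f'=\eta f+\epsilon(k-1)/4$$
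still has $\deg_{sq}f'=k$.

Since $\ell_S(x_0)=(k-1)/4$, the function $\ell_S+\epsilon(k-1)/4$ is nonnegative on $x_0+(1+\epsilon)(LP_k-x_0)$, and hence on $K$. For a transversal $S$, its value at $x(a)$ is $f'(a_S)$. By Lemma 2.1, a semidefinite formulation of $K$ of size $r$ gives $M^{f'}_N$ psd rank at most $r+1$. Proposition 4.1 now yields $r=\Omega((n/\log n)^k)$. □

The same matrices apply to the cliques from which the uniform covers of [1] are built.

**Proposition 5.2.** *For every fixed integer $k\ge3$, the convex hull of the edge incidence vectors of the $k$-cliques of $K_n$ has minimum linear size $\Theta(n^k)$, and every semidefinite formulation of it has size $\Omega((n/\log n)^k)$.*

*Proof.* The polytope has $\binom nk$ vertices, which gives the upper bound. Take $f$ from Proposition 5.1, so that $\deg_+f=\deg_{sq}f=k$, and define $z(a)$ by (3). The function $z(a)^Tx$ is nonnegative on the polytope, and its value at the clique on a transversal $S$ is $f(a_S)$. These values form the transpose of $M^f_N$. Lemma 2.1 and Propositions 3.1 and 4.1, none of which uses the parity of $k$, give the lower bounds. □

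## References

[1] Avis, D., Umemoto, J.: Stronger linear programming relaxations of max-cut. Math. Program., Ser. B **97**, 451–469 (2003)

[2] Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)

[3] Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**, Article 34 (2016)

[4] Cohn, H., Elkies, N.: New upper bounds on sphere packings I. Ann. Math. **157**, 689–714 (2003)

[5] Deza, M., Laurent, M.: Geometry of Cuts and Metrics. Springer, 1997

[6] Fawzi, H., Saunderson, J., Parrilo, P.A.: Sparse sums of squares on finite abelian groups and improved semidefinite lifts. Math. Program. **160**, 149–191 (2016)

[7] Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**, Article 17 (2015)

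[8] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)

[9] Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity **10**, 139–154 (2001)

[10] Hlawka, E.: Zur Geometrie der Zahlen. Math. Z. **49**, 285–312 (1943)

[11] Laurent, M.: Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. Math. Oper. Res. **28**, 871–883 (2003)

[12] Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. Proc. 47th ACM STOC, 2015, pp. 567–576

[13] Rödl, V.: On a packing and covering problem. European J. Combinatorics **6**, 69–78 (1985)

[14] Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. Math. **39**, 811–841 (1938)

[15] Whitney, H.: Differentiable even functions. Duke Math. J. **10**, 159–160 (1943)

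[16] Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. **43**, 441–466 (1991)

[17] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578 (2026)

[18] A near-cubic lower bound on the extension complexity of the spanning tree polytope. Preprint, arXiv:2612.14834 (2026)
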